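\documentclass[12pt,reqno]{amsart}
\usepackage{mathrsfs,amsmath,amssymb,fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\newcommand{\D}{\mathbb{D}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[A sharp arcsine bound for the liberation process]{A sharp arcsine bound for the liberation process with applications to sums of free unitary Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Prompted by the dynamical random states of Demni and Hamdi, we determine how fast a free unitary Brownian motion $(U_t)_{t\ge0}$ erases the dependence between two operators from the spectrum of their sum. Let $a,b$ be bounded self-adjoint elements of a tracial $W^\star$-probability space, with any joint distribution, and let $U_t$ be free from $\{a,b\}$. We prove that the law of $a+U_tbU_t^\star$ is within Kolmogorov distance $\arcsin(e^{-t})/\pi$ of the free convolution of the laws of $a$ and $b$. Equality holds at every time when $a=b$ is a projection of trace $1/2$. The same bound holds for products when $a\ge0$. It follows from a comparison principle valid for every unitary $u$ free from $\{a,b\}$: the law of $a+ubu^\star$ is a $\frac12$-Lipschitz function of the law of the radial part of the sum of two free copies of $u$. With matrix coefficients of any size, the arcsine bound holds up to a factor tending to one as $t\to\infty$. This gives the rate $e^{-t}$ for every self-adjoint polynomial in liberated variables, uniformly in the initial data. As an application, the radial part of the sum of $k$ free unitary Brownian motions has a cutoff at time $\log k$.
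\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and Motivation}

\subsection{Haar unitaries and their finite-time substitutes}
Many constructions in quantum information theory put two operators in generic position by conjugating one of them by a Haar unitary matrix (see \cite{CN}). In the large size limit the two operators become free. The spectral distribution of their sum is then the free convolution of their distributions, whatever their relative position was.

One may run a unitary Brownian motion for a finite time instead. Its large size limit is the free unitary Brownian motion $(U_t)_{t\ge0}$ (\cite{Bia1}). If $U_t$ is free from $\{a,b\}$, then
\[
t\mapsto (a,\,U_tbU_t^\star)
\]
is the liberation process of Voiculescu (\cite{Voi}). It converges in distribution to the free pair $(a,U_\infty bU_\infty^\star)$, where $U_\infty$ is a Haar unitary. At finite time, it still remembers the joint distribution of $(a,b)$. To transfer a spectral statement from the Haar model to the Brownian one, we need to know how large this memory can be. We shall measure it by the Kolmogorov distance
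\[
d(Y,Y'):=\sup_{x\in\mathbb R}\big|\mu_Y((-\infty,x])-\mu_{Y'}((-\infty,x])\big|
\]
between the spectral distributions of two self-adjoint operators.

\subsection{The dynamical density matrix and the free Jacobi process}
The question of finite-time analogues was raised by Demni and Hamdi in \cite{DH}. They introduced a random state whose large size limit is proportional to
\[
W_t^k:=G_t^k(G_t^k)^\star,\qquad G_t^k:=U_t^1+\dots+U_t^k,
\]
where the $U^j$ are free copies of $U$. If $P$ is a projection of trace $1/k$, free from $U_t$, then $W_t^k/k^2$ has the law of the free Jacobi process $PU_tPU_t^\star P$ in the compressed algebra (\cite[Proposition 1]{DH}). This state is therefore an instance of the liberation process. It is also observed in \cite{DH} that the limits $k\to\infty$ and $t\to\infty$ do not commute.

The value $k=2$ stands apart in that paper. There $S=2P-1$ is a symmetry, $SU_tSU_t^\star$ has the law of $U_{2t}$, and everything is explicit (\cite{DHH}). For $k\ge3$, one has to deal with a non normal operator and a much harder differential equation. The starting point of the present work is that the solvable model $W_t^2$ is also the extremal one. This is so among the operators $W_t^k$, and even among liberated sums and products of arbitrary operators.

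\subsection{Earlier results on liberation}
The liberation of two projections has been studied in detail (\cite{Dem,DHH,CK,IU,Ham}), and the matrix version of the liberation process is the subject of \cite{Ued}. For classically independent $a$ and $b$, the law of $a+U_tbU_t^\star$ is the $t$-free convolution of Benaych-Georges and L\'evy, who computed it for two symmetric Bernoulli variables (\cite{BL}). In general, this law is characterized by a matrix fixed point equation (\cite{BMS}), which does not by itself give estimates up to the real axis.

As far as we know, the only available bound which is uniform in $(a,b)$ comes from a rank argument in the spirit of \cite{BV}. One may realize $U_t$ and $U_\infty$ so that they agree outside a projection of trace $O(e^{-t/2})$, and the Kolmogorov distance is then $O(e^{-t/2})$. We shall see that this exponent is off by a factor of two.

\subsection{Main results}
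Let $a,b$ be bounded self-adjoint elements of a tracial $W^\star$-probability space. Nothing is assumed on their joint distribution, and all the unitaries below are free from $\{a,b\}$. Our main result (Theorem \ref{Arcsine}) is the inequality
\begin{equation}\label{Main}
d\big(a+U_tbU_t^\star,\;a+U_\infty bU_\infty^\star\big)\le\frac1\pi\arcsin(e^{-t}),\qquad t\ge0 .
\end{equation}
It is an equality for every $t$ when $a=b$ is a projection of trace $1/2$. The same statement holds for $a^{1/2}U_tbU_t^\star a^{1/2}$ when $a\ge0$, hence for compressions. We also obtain optimal two-sided bounds for the Fuglede--Kadison determinant of $a+U_tbU_t^\star$.

The reason behind \eqref{Main} does not involve Brownian motion. Given a unitary $u$, let $u_1,u_2$ be two free copies of $u$ and set
\[
W(u):=(u_1+u_2)(u_1+u_2)^\star ,
\]
so that $W(U_t)=W_t^2$. We prove in Theorem \ref{Kolmo} that for any two unitaries $u,v$,
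\begin{equation}\label{Main2}
d\big(a+ubu^\star,\;a+vbv^\star\big)\le\frac12\,d\big(W(u),W(v)\big),
\end{equation}
again with equality for a projection of trace $1/2$. To prove \eqref{Main2}, we join the laws of $u_1u_2^\star$ and $v_1v_2^\star$ by a segment. There is no operator model at our disposal along this segment. We show that the subordination equations can nevertheless be solved along it, and that the subordination point never leaves the unit disc.

Next, we let $a$ and $b$ be $m\times m$ matrices of operators. A different argument, based on free stochastic calculus, shows that \eqref{Main} persists for $t\ge1$ up to a factor $1+O(te^{-t/2})$ which does not depend on $m$ (Theorem \ref{Matrix}). Consequently, every self-adjoint polynomial in liberated variables converges in Kolmogorov distance at the rate $e^{-t}$, with a constant depending only on the polynomial. For arbitrary polynomials, the logarithmic potentials of the Brown measures converge uniformly at the same rate (Corollary \ref{Poly}).

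Finally, \eqref{Main} locates the transition between the two regimes found in \cite{DH}. The distance $d(W_t^k,W_\infty^k)$ equals one for $t\le\log k-4$ and is of order $ke^{-t}$ for $t\ge\log k$ (Corollary \ref{Cutoff}).

The comparison principle is proved in Section 2 and applied to sums, products and $W_t^k$ in Section 3. Section 4 deals with matrix coefficients. Two computations in one complex variable are deferred to the appendices.

\section{Relating liberation and the sum of two free unitaries}

Throughout, $\mathscr A$ is a von Neumann algebra with a faithful normal tracial state $\tau$, enlarged whenever free copies are needed, and $\mathscr B$ is a unital von Neumann subalgebra. Free means $\star$-free. The map $E$ applies $\tau$ to each entry of a matrix, $\Tr$ is the non normalized trace, and $\Tr_\tau:=\Tr\circ E$. The open unit disc is denoted by $\D$, and $\log$ is the principal logarithm. Along a smooth path of operators whose spectra avoid $(-\infty,0]$, one has
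\begin{equation}\label{dlog}
\partial_s\tau(\log g_s)=\tau(g_s^{-1}\partial_sg_s).
\end{equation}
In particular, $\tau\circ\log$ is additive on products of operators close to $1$.

\subsection{Warm up: two free copies of a unitary}
For a probability measure $\mu$ on the unit circle and $\xi\in\D$, define $\ell_\mu$, $\eta_\mu$ and $h_\mu$ by
\[
\ell_\mu(\xi):=\int\log(1-\xi w)\,\mu(dw),\qquad \int\frac{\mu(dw)}{1-\xi w}=\frac1{1-\eta_\mu(\xi)},\qquad \eta_\mu(\xi)=\xi h_\mu(\xi).
\]
Then
\begin{equation}\label{hdef}
\ell_\mu'=-\frac{h_\mu}{1-\eta_\mu},\qquad \int\frac{w-h_\mu(\xi)}{1-\xi w}\,\mu(dw)=0 .
\end{equation}
The function $\eta_\mu$ maps $\D$ into itself. By the Schwarz lemma $|h_\mu|\le1$, with strict inequality unless $\mu$ is a point mass. We write $\ell_w,\eta_w,h_w$ when $\mu$ is the law of a unitary $w$.

We shall use three times a factorization which goes back to Haagerup \cite{Haa} (see \cite{Leh} for matrix coefficients). Let $X,Y\in M_n(\mathscr A)$, and let $\alpha,\beta\in M_n(\C)$ be such that $\alpha\beta=\beta\alpha=\sigma$ is a scalar. Set
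\[
X^\circ:=(1-X\beta)^{-1}(X-\alpha),\qquad Y^\circ:=(Y-\beta)(1-\alpha Y)^{-1}.
\]
Expanding the product gives $(1-X\beta)(1-X^\circ Y^\circ)(1-\alpha Y)=(1-\sigma)(1-XY)$. If $\|Y\|,\|\beta\|\le1$ and $\|X\|,\|\alpha\|$ are small, it follows that
\begin{multline}\label{Fact}
\Tr_\tau\log(1-XY)=\Tr_\tau\log(1-X\beta)+\Tr_\tau\log(1-\alpha Y)\\-n\log(1-\sigma)+\Tr_\tau\log(1-X^\circ Y^\circ).
\end{multline}
The last term vanishes when the entries of $X^\circ$ and those of $Y^\circ$ are centered and lie in two free subalgebras, as one sees from its power series.

Let $\mathscr T$ be the set of probability measures $\mu\ne\delta_1$ on the unit circle which are invariant under complex conjugation and satisfy
\[
\Im\xi\cdot\Im\eta_\mu(\xi)\ge0,\qquad\xi\in\D .
\]
Thus $\eta_\mu$ is either zero or typically real in the sense of Rogosinski \cite{Rog}. Since $\Im\eta_\mu$ has the sign of $\Im\int(1-\xi w)^{-1}\mu(dw)$, the set $\mathscr T$ is convex.

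For a unitary $u$ with free copies $u_1,u_2$, put $\hat u:=u_1u_2^\star$, so that $W(u)=2+\hat u+\hat u^\star$. The first half of the next proposition is the usual subordination property (\cite{Bia3,BB}).

\begin{pro}\label{Pr1}
There are holomorphic functions $r_1,r_2:\D\to\overline\D$ such that
\begin{equation}\label{r12}
r_1=h_u(\xi r_2),\qquad r_2=h_{u^\star}(\xi r_1),\qquad h_{\hat u}=r_1r_2,
\end{equation}
and such that, near the origin,
\begin{equation}\label{ellhat}
\ell_{\hat u}(\xi)=\ell_u(\xi r_2)+\ell_{u^\star}(\xi r_1)-\log(1-\xi r_1r_2).
\end{equation}
If $u$ is not a scalar, then the law of $\hat u$ belongs to $\mathscr T$.
\end{pro}

\begin{proof}
The map $\omega\mapsto\xi h_u(\xi h_{u^\star}(\omega))$ sends $\D$ into a compact subset of $\D$. It has therefore a unique fixed point $\omega_2$, which is holomorphic in $\xi$. Set $r_2:=h_{u^\star}(\omega_2)$, $\omega_1:=\xi r_2$ and $r_1:=h_u(\omega_1)$, so that $\omega_2=\xi r_1$. Apply \eqref{Fact} with $X=\xi u_1$, $Y=u_2^\star$, $\alpha=\xi r_1$, $\beta=r_2$. By \eqref{hdef}, $X^\circ$ and $Y^\circ$ are centered, whence \eqref{ellhat}. Differentiating \eqref{ellhat} gives $\ell_{\hat u}'=-r_1r_2/(1-\xi r_1r_2)$. Hence $h_{\hat u}=r_1r_2$ near the origin, and so on $\D$.

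The law of $\hat u$ is invariant under conjugation because $\hat u^\star=u_2u_1^\star$. It differs from $\delta_1$ when $u$ is not a scalar, because $\tau(\hat u)=|\tau(u)|^2$. If $\tau(u)=0$, then $\omega_2=0$ and $\eta_{\hat u}=0$. Assume that $\tau(u)\neq0$, and suppose that $\sigma:=\eta_{\hat u}(\xi)$ is real for some non real $\xi$. We have
\[
\eta_u(\omega_1)=\eta_u(\overline{\omega_2})=\sigma,\qquad\omega_1\omega_2=\xi\sigma .
\]
If $\sigma\ne0$, then $\omega_1\omega_2$ is not real, so $\omega_1\neq\overline{\omega_2}$. The self-map $(\eta_u-\sigma)/(1-\sigma\eta_u)$ of $\D$ vanishes at these two points. The Schwarz lemma then gives $|\sigma|\le|\omega_1\omega_2|=|\xi\sigma|$, which is absurd. If $\sigma=0$, then $r_1r_2=0$, say $r_1=0$. In that case $r_2=\overline{\tau(u)}$ and $h_u$ vanishes at $\xi\overline{\tau(u)}$. Hence $|\tau(u)|=|h_u(0)|\le|\xi\tau(u)|$, which is absurd too.

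So $\Im\eta_{\hat u}$ does not vanish on the upper half-disc. It is positive there since $\eta_{\hat u}'(0)=|\tau(u)|^2>0$.
\end{proof}

\subsection{The comparison principle}
For a unitary $u$ free from $\mathscr B$ and for $x,y\in\mathscr B$ with $\|x\|\|y\|<1$, set
\[
F_u(x,y):=\tau\big[\log(1-xuyu^\star)\big]=-\sum_{n\ge1}\frac1n\tau\big[(xuyu^\star)^n\big].
\]
When $x$ and $y$ are multiples of $kP-1$ and $u=U_t$, this is an integrated form of the moment generating function studied in \cite{DH}.

\begin{teo}\label{Comparison}
Let $u,v$ be unitaries, each free from $\mathscr B$, and let $x,y\in\mathscr B$ satisfy $\|x\|\|y\|<1$. Then $F_u(x,y)-F_v(x,y)$ belongs to the convex hull of
\[
\big\{\ell_{\hat u}(\xi)-\ell_{\hat v}(\xi):\ |\xi|\le\|x\|\|y\|\big\}.
\]
\end{teo}

\begin{rem}
If $S\in\mathscr B$ is a symmetry of trace zero, then $SuS$ and $u$ are free, so $SuSu^\star$ has the law of $\hat u$. Thus $F_u(\xi S,S)=\ell_{\hat u}(\xi)$, and no smaller convex set can be used in the theorem.
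\end{rem}

The proof requires four lemmas, in which $x,y\in\mathscr B$ have norms less than one. For $\alpha,\beta\in\D$, set
\[
A:=(1-\beta x)^{-1}(x-\alpha),\qquad B:=(y-\beta)(1-\alpha y)^{-1},\qquad\gamma:=\frac{|\alpha-\overline\beta|^2}{(1-|\alpha|^2)(1-|\beta|^2)} .
\]
We call a triple $(\alpha,\beta,r)\in\D^2\times\overline\D$ \emph{admissible} if
\begin{equation}\label{Adm}
2\gamma(|r|-\Re r)\le(1-|r|)^2,
\end{equation}
and \emph{strictly admissible} if this inequality is strict. We consider the system
\begin{equation}\label{Sys}
\tau\big[(1-rAB)^{-1}A\big]=\tau\big[(1-rAB)^{-1}B\big]=\tau\big[(1-rAB)^{-1}(AB-\xi)\big]=0 .
\end{equation}
By traciality, $AB$ may be replaced by $BA$ throughout \eqref{Sys}. The setting is therefore symmetric under the exchange of $(x,\alpha)$ and $(y,\beta)$. The first lemma contains the main estimate.

\begin{lem}\label{Key}
Let $(\alpha,\beta,r)$ be admissible. Then the spectrum of $1-rAB$ avoids $(-\infty,0]$. If moreover \eqref{Sys} holds for some $\xi\in\C$ and $\sigma:=r\xi$, then
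\begin{equation}\label{KeyIneq}
(1-|\xi|^2)(1-|\sigma|^2)>4\gamma\,\Im\xi\,\Im\sigma .
\end{equation}
If in addition $|\sigma|<1$, then $|\alpha|\le\|x\|$ and $|\beta|\le\|y\|$.
\end{lem}

\begin{proof}
Let $N:=\begin{pmatrix}1&\alpha\\\beta&1\end{pmatrix}$ and $J:=N^\star\diag(1,-1)N$. We have
\[
N\binom A1=(1-\alpha\beta)\binom x1(1-\beta x)^{-1},\qquad N\binom1B=(1-\alpha\beta)\binom1y(1-\alpha y)^{-1}.
\]
Hence, for some $\epsilon>0$,
\begin{equation}\label{Signs}
\binom A1^{\!\star}J\binom A1\le-\epsilon,\qquad\binom1B^{\!\star}J\binom1B\ge\epsilon .
\end{equation}
For real $p,q$ and complex $c$, write
\[
[p,q;c]:=\begin{pmatrix}p(1-|\beta|^2)&c(\alpha-\overline\beta)\\\overline c(\overline\alpha-\beta)&q(1-|\alpha|^2)\end{pmatrix}.
\]
The determinant of this matrix has the sign of $pq-\gamma|c|^2$. For $D=\diag(d_1,d_2)$, one has $D^\star JD=[\,|d_1|^2,-|d_2|^2;\overline{d_1}d_2]$.

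We first choose a multiplier, as in the S-lemma of control theory (\cite{PT}). There is $\lambda>0$ in $[|r|,1]$ such that
\begin{equation}\label{Mult}
(1-\lambda)(\lambda-|r|^2)=\gamma|r-\lambda|^2 .
\end{equation}
Indeed, if $r=0$ we take $\lambda=1/(1+\gamma)$. Otherwise, the left side minus the right side is nonnegative at $\lambda=|r|$ by \eqref{Adm}, and nonpositive at $\lambda=1$. With $T:=\diag(1,r)$, we get
\begin{equation}\label{TJT}
T^\star JT-\lambda J=[1-\lambda,\lambda-|r|^2;r-\lambda]\ge0 .
\end{equation}

Suppose that $(1-rAB)\zeta_n\to0$ for some unit vectors $\zeta_n$. Then $\binom1{rB}\zeta_n-\binom A1rB\zeta_n\to0$. By \eqref{Signs} and \eqref{TJT}, the form $J$ is at least $\lambda\epsilon$ on the first of these bounded vectors and nonpositive on the second, which is impossible. So $1-rAB$ is bounded below, hence invertible since $\mathscr A$ is finite. As \eqref{Adm} remains true for $sr$, $0\le s\le1$, the first assertion follows.

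Now assume \eqref{Sys} and set
\[
Q:=\tau[(1-rAB)^{-1}],\qquad\Lambda:=\binom1B(1-rAB)^{-1}(1,\,-A),\qquad\Pi:=T\Lambda .
\]
The third equation gives $Q(1-\sigma)=1$, and the system gives
\[
E\Lambda=Q\diag(1,-\xi),\qquad E\Pi=Q\diag(1,-\sigma),\qquad E(1-\Pi)=Q\diag(-\sigma,1).
\]
Since $(1,-A)(1-\Pi)=0$, the matrix $1-\Pi$ is the product of $\binom A1$ by a row. By \eqref{Signs}, both $E[\Lambda^\star J\Lambda]$ and $-E[(1-\Pi)^\star J(1-\Pi)]$ are nonnegative. A common null vector $e\in\C^2$ satisfies $\Lambda e=0=(1-T\Lambda)e$, so $e=0$. Splitting $\Lambda$ into its mean and its centered part $\Lambda_0$, we obtain
\begin{align*}
0&<\lambda E[\Lambda^\star J\Lambda]-E[(1-\Pi)^\star J(1-\Pi)]\\
&=|Q|^2\big[\lambda-|\sigma|^2,\,1-\lambda|\xi|^2;\,\overline\sigma-\lambda\xi\big]-E\big[\Lambda_0^\star(T^\star JT-\lambda J)\Lambda_0\big].
\end{align*}
By \eqref{TJT}, the first matrix on the last line is positive definite. Thus
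\[
(\lambda-|\sigma|^2)(1-\lambda|\xi|^2)>\gamma|\overline\sigma-\lambda\xi|^2 .
\]
On the other hand, \eqref{Mult} multiplied by $|\xi|^2$ reads
\[
(1-\lambda)(\lambda|\xi|^2-|\sigma|^2)=\gamma|\sigma-\lambda\xi|^2 .
\]
Subtracting, and dividing by $\lambda$, we get \eqref{KeyIneq}.

Finally, let $J':=N^\star\diag(1,-\|x\|^2)N\ge J$. Then $\Pi^\star J'\Pi\ge\lambda\Lambda^\star J\Lambda\ge0$ and $(1-\Pi)^\star J'(1-\Pi)\le0$. The difference
\begin{equation}\label{Affine}
\Pi^\star J'\Pi-(1-\Pi)^\star J'(1-\Pi)=J'\Pi+\Pi^\star J'-J'
\end{equation}
is affine in $\Pi$, so it stays nonnegative when $\Pi$ is replaced by $E\Pi$. Its $(2,2)$ entry is then $|Q|^2(|\sigma|^2-1)(|\alpha|^2-\|x\|^2)$. This proves that $|\alpha|\le\|x\|$ if $|\sigma|<1$. The bound on $\beta$ follows by symmetry.
\end{proof}

Admissibility thus implies \eqref{KeyIneq}. On the class $\mathscr T$, inequality \eqref{KeyIneq} implies in turn strict admissibility. This is the content of the next lemma, proved in Appendix A.

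\begin{lem}\label{Dist}
Let $\mu\in\mathscr T$, $\xi\in\D$, $r=h_\mu(\xi)$ and $\sigma=r\xi$. If $\gamma\ge0$ satisfies \eqref{KeyIneq}, then $2\gamma(|r|-\Re r)<(1-|r|)^2$.
\end{lem}

For $\mu\in\mathscr T$, let $\mathscr O_\mu$ be the open set of all $(\alpha,\beta,\xi)\in\D^3$ such that $(\alpha,\beta,h_\mu(\xi))$ is strictly admissible.

\begin{lem}\label{Unique}
Let $\mu\in\mathscr T$ and $\|x\|=\|y\|=\rho\in(0,1)$. For $|z|<1/\rho$, the system \eqref{Sys} associated with $(zx,zy)$ and $r=h_\mu(\xi)$ has exactly one solution $(\alpha,\beta,\xi)$ in $\mathscr O_\mu$, and its Jacobian there is invertible. This solution is holomorphic in $z$ and satisfies $|\alpha|,|\beta|\le\rho|z|$ and $|\xi|\le\rho^2|z|^2$.
\end{lem}

\begin{proof}
The bounds on $\alpha,\beta$ hold for every solution by Lemma \ref{Key}. We claim that solutions cannot escape from $\mathscr O_\mu$. Let $z_n\to z$ with $|z|<1/\rho$, and let $(\alpha_n,\beta_n,\xi_n)\in\mathscr O_\mu$ be corresponding solutions. Along a subsequence, $(\alpha_n,\beta_n,h_\mu(\xi_n),\xi_n)$ converges to some $(\alpha,\beta,r,\xi)\in\D^2\times\overline\D^2$. The triple $(\alpha,\beta,r)$ is admissible, so $1-rAB$ is invertible and \eqref{Sys} passes to the limit. Hence \eqref{KeyIneq} holds. Its right side is nonnegative because $\mu\in\mathscr T$, so $|\xi|<1$ and $r=h_\mu(\xi)$. By Lemma \ref{Dist}, $(\alpha,\beta,\xi)\in\mathscr O_\mu$, as claimed.

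For fixed $z$, the solutions thus form a compact analytic subset of $\mathscr O_\mu$, which must be finite. Recall that an isolated zero of a holomorphic map from $\C^3$ to $\C^3$ has a positive multiplicity, equal to one exactly when the Jacobian is invertible. Recall also that the total multiplicity near such a zero is preserved by small perturbations (\cite[Chapter 5]{GH}). By the claim, the number of solutions counted with multiplicity is independent of $z$.

At $z=0$, a solution has $\alpha=\beta=0$, hence $A=B=0$ and $\xi=0$. This point lies in $\mathscr O_\mu$ because $|h_\mu(0)|<1$, and the linear part of the system there is $(-\alpha,-\beta,-\xi)$. So the number of solutions is one. Holomorphy follows from the implicit function theorem. Finally $A,B=O(z)$, so the third equation gives $\xi=O(z^2)$. The Schwarz lemma yields $|\xi|\le\rho^2|z|^2$.
\end{proof}

On admissible triples and for $\xi\in\D$, we now define
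\begin{multline*}
\Phi_\mu(\alpha,\beta,r,\xi):=\tau[\log(1-\beta x)]+\tau[\log(1-\alpha y)]-\log(1-\alpha\beta)\\
+\tau[\log(1-rAB)]+\ell_\mu(\xi)-\log(1-r\xi).
\end{multline*}
Note that $\Phi_\mu$ is affine in $\mu$.

\begin{lem}\label{Crit}
Let $(\alpha,\beta,\xi)$ be the solution of Lemma \ref{Unique} for $z=1$, and let $r=h_\mu(\xi)$. Then $(\alpha,\beta,r,\xi)$ is a critical point of $\Phi_\mu$. If $\mu$ is the law of $\hat u$ for a non scalar unitary $u$ free from $\mathscr B$, then the critical value is $F_u(x,y)$.
\end{lem}

\begin{proof}
The derivative in $\xi$ vanishes by \eqref{hdef}. The derivative in $r$ equals $-\xi Q+\xi/(1-r\xi)=0$, with $Q$ as above. Next,
\[
(1-\alpha\beta)\,y(1-\alpha y)^{-1}=B+\beta,\qquad(1-\alpha\beta)(1-\beta x)^{-1}=1+\beta A .
\]
These identities give $(1-\alpha\beta)\partial_\alpha(AB)=-(1-AB)B$, and then
\begin{align*}
(1-\alpha\beta)\partial_\alpha\Phi_\mu&=-\tau(B)+r\tau\big[(1-rAB)^{-1}(1-AB)B\big]\\
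&=(r-1)\tau\big[(1-rAB)^{-1}B\big]=0 .
\end{align*}
The derivative in $\beta$ vanishes by symmetry.

For the second assertion, replace $(x,y)$ by $(zx,zy)$. The critical value and $F_u(zx,zy)$ are both holomorphic for $|z|<1/\rho$. We may therefore assume that $x,y$ are small, and then so are $\alpha,\beta,A,B,\xi$. By \eqref{Fact} with $X=x$ and $Y=uyu^\star$,
\begin{equation}\label{Step1}
F_u(x,y)=\tau[\log(1-\beta x)]+\tau[\log(1-\alpha y)]-\log(1-\alpha\beta)+F_u(A,B).
\end{equation}
Let $r_1,r_2$ be as in Proposition \ref{Pr1}, so that $r=r_1r_2$, and let $\sigma=r\xi$. We apply \eqref{Fact} once more, with
\[
X=\begin{pmatrix}0&B\\A&0\end{pmatrix},\qquad Y=\diag(u,u^\star),
\]
and with $\xi\diag(r_2,r_1)$ and $\diag(r_1,r_2)$ in the roles of $\alpha$ and $\beta$. The entries of $Y^\circ$ are centered by \eqref{hdef} and \eqref{r12}. Those of
\[
X^\circ=\begin{pmatrix}(1-rBA)^{-1}&0\\0&(1-rAB)^{-1}\end{pmatrix}\begin{pmatrix}r_2(BA-\xi)&(1-\sigma)B\\(1-\sigma)A&r_1(AB-\xi)\end{pmatrix}
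\]
are centered by \eqref{Sys}. Since $\Tr_\tau\log(1-XY)=F_u(A,B)$, we get
\[
F_u(A,B)=\tau[\log(1-rAB)]+\ell_u(\xi r_2)+\ell_{u^\star}(\xi r_1)-2\log(1-\sigma).
\]
Together with \eqref{ellhat} and \eqref{Step1}, this is the desired formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Comparison}]
We may assume that $x,y\ne0$. Since $F_u(cx,y/c)=F_u(x,y)$, we may also assume that $\|x\|=\|y\|=\rho<1$. Suppose first that $u$ and $v$ are not scalars. Let $\mu_0,\mu_1$ be the laws of $\hat v,\hat u$ and let $\mu_s:=(1-s)\mu_0+s\mu_1$. By Proposition \ref{Pr1} and convexity, $\mu_s\in\mathscr T$ for $0\le s\le1$.

Let $(\alpha_s,\beta_s,\xi_s)$ be the solution attached to $\mu_s$ and $z=1$. It is smooth in $s$, by uniqueness and the implicit function theorem. By Lemma \ref{Crit}, only the explicit dependence of $\Phi_{\mu_s}$ on $s$ contributes to the derivative of the critical value. Therefore
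\[
F_u(x,y)-F_v(x,y)=\int_0^1\big(\ell_{\hat u}-\ell_{\hat v}\big)(\xi_s)\,ds,\qquad|\xi_s|\le\rho^2,
\]
which proves the theorem in this case. The general case follows by approximation. Indeed $F_u(x,y)$ and $\ell_{\hat u}(\xi)$ are weakly continuous functions of the law of $u$, uniformly for $|\xi|\le\rho^2$.
\end{proof}

\section{Analysis of liberated sums and products}

\subsection{Contraction of the Kolmogorov distance}
If $\Im w\ge\epsilon>0$, then $c(w):=(w-i)(w+i)^{-1}$ has norm less than one. For two such operators,
\[
1-c(w_1)c(w_2)=2i(w_1+i)^{-1}(w_1+w_2)(w_2+i)^{-1}.
\]
Integrating \eqref{dlog} along the segment from $(i,i)$ to $(w_1,w_2)$, we obtain
\begin{multline}\label{Cayley}
\tau[\log(w_1+w_2)]=\tau[\log(1-c(w_1)c(w_2))]\\+\tau[\log(w_1+i)]+\tau[\log(w_2+i)]-\log(2i).
\end{multline}
The terms on the second line do not change when $w_2$ is conjugated by a unitary.

\begin{teo}\label{Kolmo}
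Let $a,b\in\mathscr B$ be self-adjoint and let $u,v$ be unitaries, each free from $\mathscr B$. Let $Y_u:=a+ubu^\star$, or else assume that $a\ge0$ and let $Y_u:=a^{1/2}ubu^\star a^{1/2}$. Then for $\Im z>0$,
\begin{equation}\label{Hull}
\tau[\log(z-Y_u)]-\tau[\log(z-Y_v)]\in\overline{\operatorname{conv}}\,\big(\ell_{\hat u}-\ell_{\hat v}\big)(\D).
\end{equation}
Moreover,
\[
d(Y_u,Y_v)\le\frac12\,d(W(u),W(v)).
\]
In the case of the sum, equality holds if $a=b$ is a projection of trace $1/2$.
\end{teo}

\begin{proof}
For the sum, \eqref{Hull} follows from Theorem \ref{Comparison} and from \eqref{Cayley} with $w_1=z/2-a$ and $w_2=u(z/2-b)u^\star$. For the product, we may assume by continuity that $a$ is invertible. Then \eqref{dlog}, applied to the path $a^{s/2}(za^{-1}-ubu^\star)a^{s/2}$, gives
\[
\tau[\log(z-Y_u)]=\tau(\log a)+\tau[\log(za^{-1}-ubu^\star)].
\]
We then take $w_1=za^{-1}-i\epsilon$ and $w_2=u(i\epsilon-b)u^\star$ with $\epsilon>0$ small.

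For $0\ne\xi\in\D$, let $\zeta:=(1+\xi)^2/\xi\notin[0,4]$. We have $(1-\xi\hat u)(1-\xi\hat u^\star)=(1+\xi)^2(1-W(u)/\zeta)$, and $\hat u^\star$ has the law of $\hat u$. An integration by parts gives
\[
\ell_{\hat u}(\xi)-\ell_{\hat v}(\xi)=\frac12\int_0^4\frac{\mu_{W(u)}([0,s])-\mu_{W(v)}([0,s])}{\zeta-s}\,ds .
\]
The imaginary part of the right side is at most $\frac\pi2d(W(u),W(v))$ in absolute value. By \eqref{Hull}, the same bound holds for $\tau[\log(z-Y_u)]-\tau[\log(z-Y_v)]$. Now, if $s$ is not an atom of $\mu_Y$, then $\Im\tau[\log(s+i\epsilon-Y)]\to\pi\mu_Y((s,\infty))$ as $\epsilon\downarrow0$. The bound on $d(Y_u,Y_v)$ follows by right continuity.

For the equality case, an affine change allows us to take $a=b=S$, a symmetry of trace zero. A word of odd length in $S$ and $uSu^\star$ is conjugate to one of these two symmetries, so the law of $Y_u$ is symmetric. Besides, $Y_u^2=2+SuSu^\star+uSu^\star S$ has the law of $W(u)$. The same holds for $v$, whence the equality.
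\end{proof}

\subsection{The arcsine bound}
Write $\Delta(Y):=\exp\tau(\log|Y|)$ for the Fuglede--Kadison determinant.

\begin{teo}\label{Arcsine}
Let $a,b\in\mathscr B$ be self-adjoint, and let $U_t$ and the Haar unitary $U_\infty$ be free from $\mathscr B$. Let $Y_t:=a+U_tbU_t^\star$, or else assume that $a\ge0$ and let $Y_t:=a^{1/2}U_tbU_t^\star a^{1/2}$. Then
\[
d(Y_t,Y_\infty)\le\frac1\pi\arcsin(e^{-t}),\qquad t\ge0,
\]
with equality in both cases if $a=b$ is a projection of trace $1/2$. For $t>0$, one also has
\[
\Delta(1-U_{2t})\,\Delta(Y_\infty)\le\Delta(Y_t)\le\Delta(1+U_{2t})\,\Delta(Y_\infty).
\]
These two bounds are attained by the sums with $(a,b)=(S,-S)$ and $(S,S)$ respectively, where $S$ is a symmetry of trace zero.
\end{teo}

\begin{proof}
We apply Theorem \ref{Kolmo} with $u=U_t$ and $v=U_\infty$. Then $\hat u$ has the law of $U_{2t}$, and $\ell_{\hat v}=0$. We show in Appendix B that
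\begin{equation}\label{W2}
d(W_t^2,W_\infty^2)=\frac2\pi\arcsin(e^{-t}),
\end{equation}
and that for $t>0$,
\begin{equation}\label{Reell}
\log\Delta(1-U_{2t})\le\Re\ell_{U_{2t}}\le\log\Delta(1+U_{2t})\quad\text{on }\D .
\end{equation}
Formula \eqref{W2} gives the first inequality and its equality case for sums. For products, equality follows from \eqref{W2} and from the fact that $PU_tPU_t^\star P$ has the law $\frac12\delta_0+\frac12\mu_{W_t^2/4}$ when $\tau(P)=1/2$ (\cite{DHH,DH}).

The bounds on determinants follow from \eqref{Reell} and from the real part of \eqref{Hull} at $z=i\epsilon$, by monotone convergence as $\epsilon\downarrow0$. Finally $\Delta(S\mp U_tSU_t^\star)=\Delta(1\mp U_{2t})$, and this equals one for $t=\infty$.
\end{proof}

\subsection{Cutoff as $k\to\infty$}

\begin{cor}\label{Cutoff}
For all $k\ge2$ and $t\ge0$,
\[
d(W_t^k,W_\infty^k)\le\frac k\pi\arcsin(e^{-t}),
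\]
with equality for $k=2$. Moreover, $d(W_t^k,W_\infty^k)\ge(k-1)e^{-t}/25$ if $t\ge\log k$, and $d(W_t^k,W_\infty^k)=1$ if $0\le t\le\log k-4$.
\end{cor}

\begin{proof}
Let $P\in\mathscr B$ be a projection of trace $1/k$. By \cite[Proposition 1]{DH}, the law of $PU_tPU_t^\star P$ under $\tau$ is $(1-1/k)\delta_0+(1/k)\mu_{W_t^k/k^2}$, and this extends to $t=\infty$. The upper bound is thus a case of Theorem \ref{Arcsine}.

For the lower bounds, we use Voiculescu's inequality (see \cite{Jun}): free centered operators satisfy $\|\sum_jx_j\|\le\max_j\|x_j\|+2(\sum_j\tau(x_j^\star x_j))^{1/2}$. Since $\tau(U_t)=e^{-t/2}$, it gives
\[
\|G_t^k-ke^{-t/2}\|\le4\sqrt k .
\]
Recall also that $\|W_\infty^k\|=4(k-1)$ (see \cite[Section 2.3]{DH}). If $t\le\log k-4$, then $ke^{-t/2}\ge7\sqrt k$. Hence $W_t^k\ge9k>\|W_\infty^k\|$, and the distance is one. If $t\ge\log k$, then both spectra lie in $[0,25k]$, so that
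\[
k(k-1)e^{-t}=\tau(W_t^k)-\tau(W_\infty^k)\le25k\,d(W_t^k,W_\infty^k).\qedhere
\]
\end{proof}

\section{Matrix coefficients and beyond}

\subsection{A bound independent of the size}
We equip $M_m(\mathscr A)$ with the state $\tau_m:=\Tr_\tau/m$ and identify $U_t$ with $1_m\otimes U_t$. As before, $(U_t)_{t\ge0}$ and $U_\infty$ are free from $\mathscr B$.

\begin{teo}\label{Matrix}
There is a universal constant $C$ with the following property. Set $\varepsilon(t):=e^{-t}(1+Cte^{-t/2})$ for $t\ge1$ and $\varepsilon(t):=C+\log(1/t)$ for $0<t<1$. Let $m\ge1$, let $x,y\in M_m(\mathscr B)$ have norms less than one, and let $F_t:=\tau_m[\log(1-xU_tyU_t^\star)]$. Then
\[
|F_t-F_\infty|\le\varepsilon(t),\qquad t>0 .
\]
Consequently, $d(a+U_tbU_t^\star,\,a+U_\infty bU_\infty^\star)\le\varepsilon(t)/\pi$ for all self-adjoint $a,b\in M_m(\mathscr B)$.
\end{teo}

By Theorem \ref{Arcsine}, the leading term $e^{-t}$ is optimal, including its coefficient. The proof of Theorem \ref{Matrix} uses the method of characteristics, as in \cite{IU,Ham,DH} for two projections and in \cite{DHK} for Brown measures. Here the characteristic curves live in $GL_{2m}(\C)$, where they are one-parameter subgroups.

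\subsection{The pde and its characteristic curves}
Only the law of $U_t$ at each fixed time matters. We may therefore assume that $dU_t=i\,dX_t\,U_t-\frac12U_t\,dt$, where $(X_t)_{t\ge0}$ is a free additive Brownian motion, free from $\mathscr B$. The It\^o rule for an adapted matrix $Z$ is $dX_t\,Z\,dX_t=E(Z)\,dt$ (\cite{BS}). Since $U_t$ is norm continuous, the It\^o formula extends to inverses and logarithms through local power series expansions.

Let $J:=\diag(1_m,-1_m)$. For $g\in GL_{2m}(\C)$, set
\[
L_t(g):=(1,\,-x)\,gU_t\binom1y,\qquad\Pi_t(g):=gU_t\binom1yL_t(g)^{-1}(1,\,-x),
\]
and $M_t(g):=E\,\Pi_t(g)$. The idempotent $\Pi_t(g)$ is defined on the open set of pairs $(t,g)$ where $L_t(g)$ is invertible. This set contains every pair with $g^\star Jg\ge J$, by the argument following \eqref{TJT}.

\begin{lem}\label{Char}
Fix $t>0$ and set $M:=M_t(1)$, $K:=M-\frac12$ and $J_t:=e^{-tK^\star}Je^{-tK}$. Then the matrices
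\[
H:=JK+K^\star J,\qquad\Gamma:=J-J_t=\int_0^te^{-sK^\star}He^{-sK}\,ds
\]
are positive definite. Moreover, there is $Z\in M_{2m}(\mathscr B)$ such that
\begin{gather}
2m\,\partial_tF_t=\Tr(M^2-M)=-\Tr_\tau(Z^2),\label{Speed}\\
0\le E[Z^\star\Gamma Z]\le M^\star J_tM-(1-M)^\star J(1-M).\label{Ward}
\end{gather}
\end{lem}

\begin{proof}
Put $y_t:=U_tyU_t^\star$ and $R:=(1-xy_t)^{-1}x$. Then
\[
dy_t=i[dX_t,y_t]+(Ey-y_t)\,dt,\qquad\Pi_t(1)=\begin{pmatrix}1+Ry_t&-R\\y_t+y_tRy_t&-y_tR\end{pmatrix}.
\]
The It\^o formula gives $m\,dF_t=-\Tr_\tau(R\,dy_t)-\frac12\Tr_\tau(R\,dy_t\,R\,dy_t)$, that is,
\[
m\,\partial_tF_t=\Tr\Big(E(Ry_t)+\tfrac12E(Ry_t)^2+\tfrac12E(y_tR)^2-E(R)E(y_t+y_tRy_t)\Big).
\]
Since $\Tr M=m$, this is the first equality in \eqref{Speed}.

By the identity \eqref{Affine}, any $\Pi$ with mean $M$ satisfies
\begin{equation}\label{HH}
H=E[\Pi^\star J\Pi]-E[(1-\Pi)^\star J(1-\Pi)]=M^\star JM-(1-M)^\star J(1-M).
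\end{equation}
The matrices $\Pi_t(1)$ and $1-\Pi_t(1)$ are the products of $\binom1{y_t}$ and of $\binom x1$ by rows. As in the proof of Lemma \ref{Key}, we conclude that $H>0$. Hence $\Gamma>0$, and $e^{sK^\star}Je^{sK}\ge J$ for all $s\ge0$.

Now write $\Pi=\Pi_t(g)$ and $dN:=i\,dX_t-\frac12dt$. Since $(1-\Pi)\Pi=0$, the It\^o formula gives
\begin{align*}
d\Pi&=(1-\Pi)\,dN\,\Pi-(1-\Pi)\,dN\,\Pi\,dN\,\Pi\\
&=i(1-\Pi)\,dX_t\,\Pi+(1-\Pi)M_t(g)\Pi\,dt .
\end{align*}
On the other hand, $\partial_s\Pi_t(e^{sV}g)|_{s=0}=(1-\Pi)V\Pi$ for $V\in M_{2m}(\C)$. We arrive at the pde
\[
\partial_tM_t(g)=\partial_sM_t(e^{sV}g)\big|_{s=0},\qquad V=M_t(g)-\tfrac12 .
\]
Let $g(s)$ solve $g'=(M_{t-s}(g)-\frac12)g$ with $g(0)=1$. By the pde, $M_{t-s}(g(s))$ is constant, so $g(s)=e^{sK}$. This curve satisfies $g^\star Jg\ge J$, so the solution exists up to $s=t$. We conclude that the idempotent $\Pi:=\Pi_0(e^{tK})$ has mean $M$.

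Set $Z:=\Pi-M$. Then $E(Z^2)=M-M^2$, which completes the proof of \eqref{Speed}. Furthermore $\Pi^\star J_t\Pi\ge0\ge(1-\Pi)^\star J(1-\Pi)$. By \eqref{HH},
\[
H\ge E[\Pi^\star\Gamma\Pi]=M^\star\Gamma M+E[Z^\star\Gamma Z],
\]
and this is \eqref{Ward}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Matrix}]
Since $H>0$, the matrix $K$ has no eigenvalue on the imaginary axis. On its spectral subspace for the right half-plane, the form $J$ equals $\int_0^\infty e^{-sK^\star}He^{-sK}ds$, which is positive definite. Likewise, $J$ is negative definite on the spectral subspace for the left half-plane. Both subspaces therefore have dimension $m$.

Choose bases of these subspaces which are orthonormal for $J$ and $-J$ respectively. We pass to the resulting basis of $\C^{2m}$, transforming $M,K,Z$ by similarity and $J,J_t,H,\Gamma$ by congruence. This preserves \eqref{Speed} and \eqref{Ward}. Now $J$ has diagonal blocks $1$ and $-1$, and
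\[
M=\diag(Q_1,1-Q_2),\qquad K=\diag(K_1,-K_2),\qquad K_j=Q_j-\tfrac12 .
\]
Write $|V|^2=V^\star V$. The diagonal blocks of $H$ are
\[
H_{jj}=K_j+K_j^\star=|Q_j|^2-|1-Q_j|^2>0 .
\]
Those of the right side of \eqref{Ward} are
\begin{equation}\label{Blocks}
|e^{-tK_1}Q_1|^2-|1-Q_1|^2,\qquad|Q_2|^2-|e^{tK_2}(1-Q_2)|^2 .
\end{equation}
They are nonnegative, so that
\begin{equation}\label{Vec}
\|(1-Q_j)v\|\le\|e^{-tK_j}Q_jv\|,\qquad v\in\C^m,\quad j=1,2 .
\end{equation}

We first derive a bound valid for all $t>0$. Let $q$ be an eigenvalue of $Q_j$ and let $p:=2\Re q-1=|q|^2-|1-q|^2>0$. By \eqref{Vec}, $|1-q|^2\le p/(e^{tp}-1)\le1/t$. Then \eqref{Speed} yields
\begin{equation}\label{Small}
|\partial_tF_t|\le t^{-1}+t^{-1/2}.
\end{equation}

Now let $t\ge8$. All the implied constants below are universal, and the matrix estimates are in operator norm. Set $\Sigma:=1-Q_j^{-1}$ and $\delta:=\|\Sigma\|$. Since $H_{jj}=Q_j^\star(1-|\Sigma|^2)Q_j$, we have $\delta<1$ and
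\[
H_{jj}\ge\theta:=\frac{1-\delta}{1+\delta}>0 .
\]
By \eqref{Vec}, $\delta\le\|e^{-tK_j}\|\le e^{-t\theta/2}$. This means that $\theta\ge\tanh(t\theta/4)\ge\tanh(2\theta)$, which forces $\theta>1/2$. Thus $\delta\le e^{-t/4}$. As $\theta\ge1-2\delta$, we get $\delta\le e^{-t/2}e^{t\delta}=O(e^{-t/2})$. With $\epsilon:=te^{-t/2}$, it follows that
\[
Q_j=1+O(e^{-t/2}),\qquad e^{\pm sK_j}=e^{\pm s/2}(1+O(\epsilon)),\quad0\le s\le t .
\]
The diagonal blocks of $H$ are bounded, and so is $H_{12}$ because $H>0$. Hence
\begin{gather*}
\Gamma_{11}=1-|e^{-tK_1}|^2=1+O(\epsilon),\qquad\Gamma_{22}=|e^{tK_2}|^2-1=e^t(1+O(\epsilon)),\\
\Gamma_{12}=\int_0^te^{-sK_1^\star}H_{12}e^{sK_2}\,ds=O(t).
\end{gather*}
In other words, $D^{-1}\Gamma D^{-1}=1+O(\epsilon)$ for $D:=\diag(1_m,e^{t/2}1_m)$. For $t$ larger than a universal constant, the Cauchy--Schwarz inequality, \eqref{Ward} and \eqref{Blocks} now give
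\begin{align*}
|\Tr_\tau(Z^2)|&\le\Tr_\tau|DZD^{-1}|^2\le(1+O(\epsilon))\Tr\big(D^{-1}E[Z^\star\Gamma Z]D^{-1}\big)\\
&\le(1+O(\epsilon))\big(\Tr|e^{-tK_1}Q_1|^2+e^{-t}\Tr|Q_2|^2\big)=2me^{-t}(1+O(\epsilon)).
\end{align*}
By \eqref{Speed}, $|\partial_tF_t|\le e^{-t}(1+O(te^{-t/2}))$. Thanks to \eqref{Small}, this holds for all $t\ge1$ after enlarging the constant. Since $F_t\to F_\infty$, the first assertion follows by integrating this bound and \eqref{Small}. The second one follows from \eqref{Cayley}, as in the proof of Theorem \ref{Kolmo}.
\end{proof}

\subsection{Polynomials and Brown measures}
Let $U^1,U^2,\dots$ be free unitary Brownian motions, forming a free family together with $\mathscr B$, and let $U^0:=1$. At $t=\infty$, they are replaced by free Haar unitaries.

\begin{cor}\label{Poly}
For every polynomial $\mathscr P$ in $n$ non commuting self-adjoint indeterminates, there is a constant $C_{\mathscr P}$ with the following property. Let $a_1,\dots,a_n\in\mathscr B$ be self-adjoint, let $i_1,\dots,i_n\ge0$, and set
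\[
Y_t:=\mathscr P\big(U_t^{i_1}a_1(U_t^{i_1})^\star,\dots,U_t^{i_n}a_n(U_t^{i_n})^\star\big).
\]
If $\mathscr P$ is self-adjoint, then $d(Y_t,Y_\infty)\le C_{\mathscr P}\,\varepsilon(t)$ for all $t>0$. For arbitrary $\mathscr P$, all $\lambda\in\C$ and all $t>0$,
\[
e^{-C_{\mathscr P}\varepsilon(t)}\Delta(\lambda-Y_\infty)\le\Delta(\lambda-Y_t)\le e^{C_{\mathscr P}\varepsilon(t)}\Delta(\lambda-Y_\infty).
\]
In particular, the integrals of $f\in C_c^2(\C)$ against the Brown measures of $Y_t$ and $Y_\infty$ differ by at most $C_{\mathscr P}\,\varepsilon(t)\|\nabla^2f\|_{L^1}/(2\pi)$, where $\nabla^2$ is the Laplacian.
\end{cor}

\begin{proof}
Let $\mathscr P$ be self-adjoint. We use Anderson's self-adjoint linearization (see \cite[Section 3]{BMS}). It provides an integer $m$ and a self-adjoint polynomial $\mathscr L$ of degree at most one with coefficients in $M_m(\C)$, both depending only on $\mathscr P$. At any tuple of self-adjoint operators and for $\Im z>0$, the matrix $\diag(z,0,\dots,0)-\mathscr L$ is invertible, and the $(1,1)$ entry of its inverse is $(z-\mathscr P)^{-1}$.

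Let $\mathscr L_t$ be the value of $\mathscr L$ at our tuple. For $\epsilon>0$, let
\[
f_{t,\epsilon}(z):=\Tr_\tau\log\big(\diag(z,i\epsilon,\dots,i\epsilon)-\mathscr L_t\big).
\]
Replace the Brownian motions by Haar unitaries one at a time, which takes at most $n$ steps. At each step we apply \eqref{Cayley} and Theorem \ref{Matrix}, with all the other unitaries included in $\mathscr B$. This gives $|f_{t,\epsilon}-f_{\infty,\epsilon}|\le nm\,\varepsilon(t)$.

As $\epsilon\downarrow0$, $f_{t,\epsilon}'(z)$ tends to $\tau[(z-Y_t)^{-1}]$ locally uniformly. So any two values of
\[
z\mapsto\tau[\log(z-Y_t)]-\tau[\log(z-Y_\infty)]
\]
on the upper half-plane differ by at most $2nm\,\varepsilon(t)$. This function tends to zero at infinity, hence it is bounded by $2nm\,\varepsilon(t)$. Its imaginary part gives the Kolmogorov bound, and its real part gives the bound on determinants at $\lambda=0$.

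For general $\mathscr P$ and $\lambda$, apply this to $(\lambda-\mathscr P)^\star(\lambda-\mathscr P)$, viewing $\Re\lambda$ and $\Im\lambda$ as two more indeterminates. The constant is then independent of $\lambda$. The last assertion holds because the Brown measure of $Y$ is $(2\pi)^{-1}\nabla^2\log\Delta(\lambda-Y)$.
\end{proof}

\section{Concluding remarks}
We have shown that the radial part of the sum of two free unitaries controls all liberated sums and products of the kinds considered in Section 3, with the best possible constant. For the free unitary Brownian motion, the resulting function $\arcsin(e^{-t})/\pi$ also occurs in Borell's noise stability theorem (\cite{Bor}). There, one takes two standard Gaussian vectors with correlation $e^{-t}$ and a partition of the space into two sets of Gaussian measure $1/2$. The probability that both vectors fall in the same set exceeds $1/2$ by at most $\arcsin(e^{-t})/\pi$, with equality for half-spaces. We do not know of a direct link between the two statements.

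Two questions remain open. First, with matrix coefficients we have proved the arcsine bound only up to the factor $1+O(te^{-t/2})$, and we do not know whether it holds exactly. Second, all our results concern the large size limit. It would be interesting to find the sharp analogue of \eqref{Main} for the Brownian motion on the unitary group of a fixed size.

\appendix
\section{Distortion of typically real functions}
We prove Lemma \ref{Dist}. The measure $\mu$ is not a point mass, since $\delta_1$ is excluded and $\eta_{\delta_{-1}}(\xi)=-\xi$. Hence $|r|<1$, and there is nothing to prove when $r\ge0$. We may thus assume that $\eta_\mu$ is not identically zero. By the minimum principle, it maps the upper half-disc $\D^+$ into itself. It is then strictly increasing on $(-1,1)$, so $r\ge0$ for real $\xi$. By conjugation, it remains to treat $\xi\in\D^+$. Write
\[
\xi=e^{-p+i\theta},\qquad\sigma=e^{-q+i\varphi},\qquad q>p>0,\quad\theta,\varphi\in(0,\pi).
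\]

The function
\[
\vartheta(\xi):=\arg\frac\xi{(1-\xi)^2}=2\arctan\frac{\tan(\theta/2)}{\tanh(p/2)}
\]
is harmonic on $\D^+$, with values in $(0,\pi)$. Its boundary values are $0$ on $(0,1)$ and $\pi$ on the rest of the boundary, apart from the points $0$ and $1$. The harmonic function $\vartheta\circ\eta_\mu$ also takes values in $(0,\pi)$ and tends to zero on $(0,1)$. By Lindel\"of's maximum principle, $\vartheta(\sigma)\le\vartheta(\xi)$.

The same argument applies to the function $w\mapsto-\eta_\mu(-w)$ at the point $-\overline\xi$. It gives the same inequality with $\pi-\theta$ and $\pi-\varphi$ in place of $\theta$ and $\varphi$. Together, the two inequalities read
\[
\left|\log\frac{\tan(\varphi/2)}{\tan(\theta/2)}\right|\le\log\frac{\tanh(q/2)}{\tanh(p/2)} .
\]
Applying $\cosh(\cdot)-1$ to both sides, we get
\[
\frac{1-\cos(\varphi-\theta)}{\sin\varphi\sin\theta}\le\frac{\cosh(q-p)-1}{\sinh p\sinh q}.
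\]
Now \eqref{KeyIneq} says that $\gamma\sin\varphi\sin\theta<\sinh p\sinh q$. Since $q>p$, it follows that
\[
\gamma(1-\cos(\varphi-\theta))<\cosh(q-p)-1 .
\]
As $r=e^{-(q-p)+i(\varphi-\theta)}$, multiplying by $2|r|$ proves the lemma.

\section{Distance from $W_t^2$ to its stationary distribution}
We prove \eqref{W2} and \eqref{Reell}. For $t=0$ we have $W_0^2=4$, and both sides of \eqref{W2} equal one. Let $t>0$, and set
\[
\ell:=\ell_{U_{2t}},\qquad\kappa(\xi):=\tau\big[(1+\xi U_{2t})(1-\xi U_{2t})^{-1}\big]=1-2\xi\ell'(\xi).
\]
Biane \cite{Bia2} proved that $\kappa$ extends continuously to $\overline\D$ and satisfies
\begin{equation}\label{Biane}
\frac{\kappa-1}{\kappa+1}\,e^{t\kappa}=\xi .
\end{equation}
The law of $U_{2t}$ has the even density $\Re\kappa(e^{i\theta})$ with respect to $d\theta/(2\pi)$. By \eqref{Biane}, $d\xi/\xi=(2/(\kappa^2-1)+t)\,d\kappa$, whence
\begin{equation}\label{ellkappa}
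\ell=\log\frac2{1+\kappa}-\frac t4(\kappa-1)^2 .
\end{equation}
So $\ell$ is continuous on $\overline\D$, the value $\ell(1)$ is real, and
\begin{equation}\label{ellcircle}
\ell(e^{i\theta})=\ell(1)-\frac i2\int_0^\theta\big(\kappa(e^{i\varphi})-1\big)\,d\varphi .
\end{equation}
Since $W_t^2$ has the law of $2+U_{2t}+U_{2t}^\star$, we obtain
\[
d(W_t^2,W_\infty^2)=\max_\theta\frac1\pi\left|\int_0^\theta\big(\Re\kappa(e^{i\varphi})-1\big)\,d\varphi\right|=\frac2\pi\max_\theta|\Im\ell(e^{i\theta})| .
\]
The maximum is attained at a critical point, where $\kappa=1+is$ with $s$ real. There, \eqref{Biane} gives $|s|/\sqrt{4+s^2}=e^{-t}$, and the last term of \eqref{ellkappa} is real. Hence $|\Im\ell|=|\arg(2+is)|=\arcsin(e^{-t})$, which proves \eqref{W2}.

Finally, $\Im\kappa\ge0$ on the upper half-circle by Proposition \ref{Pr1}. By \eqref{ellcircle}, the even function $\Re\ell(e^{i\theta})$ is nondecreasing on $[0,\pi]$. Its extreme values are $\ell(\pm1)=\log\Delta(1\mp U_{2t})$, and \eqref{Reell} follows from the maximum principle.

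\begin{thebibliography}{99}
\bibitem{BB} S. T. Belinschi, H. Bercovici. A new approach to subordination results in free probability. \emph{J. Anal. Math.} 101 (2007).
\bibitem{BMS} S. T. Belinschi, T. Mai, R. Speicher. Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem. \emph{J. Reine Angew. Math.} 732 (2017).
\bibitem{BL} F. Benaych-Georges, T. L\'evy. A continuous semigroup of notions of independence between the classical and the free one. \emph{Ann. Probab.} 39 (2011).
\bibitem{BV} H. Bercovici, D. Voiculescu. Free convolution of measures with unbounded support. \emph{Indiana Univ. Math. J.} 42 (1993).
\bibitem{Bia1} P. Biane. Free Brownian motion, free stochastic calculus and random matrices. \emph{Fields Inst. Commun.} 12 (1997).
\bibitem{Bia2} P. Biane. Segal--Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems. \emph{J. Funct. Anal.} 144 (1997).
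\bibitem{Bia3} P. Biane. Processes with free increments. \emph{Math. Z.} 227 (1998).
\bibitem{BS} P. Biane, R. Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. \emph{Probab. Theory Related Fields} 112 (1998).
\bibitem{Bor} C. Borell. Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70 (1985).
\bibitem{CK} B. Collins, T. Kemp. Liberation of projections. \emph{J. Funct. Anal.} 266 (2014).
\bibitem{CN} B. Collins, I. Nechita. Random matrix techniques in quantum information theory. \emph{J. Math. Phys.} 57 (2016).
\bibitem{Dem} N. Demni. Free Jacobi process. \emph{J. Theoret. Probab.} 21 (2008).
\bibitem{DH} N. Demni, T. Hamdi. Summing free unitary Brownian motions with applications to quantum information. arXiv:2210.00208.
\bibitem{DHH} N. Demni, T. Hamdi, T. Hmidi. Spectral distribution of the free Jacobi process. \emph{Indiana Univ. Math. J.} 61 (2012).
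\bibitem{DHK} B. K. Driver, B. C. Hall, T. Kemp. The Brown measure of the free multiplicative Brownian motion. \emph{Probab. Theory Related Fields} 184 (2022).
\bibitem{GH} P. Griffiths, J. Harris. \emph{Principles of Algebraic Geometry}. Wiley, 1978.
\bibitem{Haa} U. Haagerup. On Voiculescu's $R$- and $S$-transforms for free non-commuting random variables. \emph{Fields Inst. Commun.} 12 (1997).
\bibitem{Ham} T. Hamdi. Liberation, free mutual information and orbital free entropy. arXiv:1702.05783.
\bibitem{IU} M. Izumi, Y. Ueda. Remarks on free mutual information and orbital free entropy. \emph{Nagoya Math. J.} 220 (2015).
\bibitem{Jun} M. Junge. Embedding of the operator space $OH$ and the logarithmic `little Grothendieck inequality'. \emph{Invent. Math.} 161 (2005).
\bibitem{Leh} F. Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121 (1999).
\bibitem{PT} I. P\'olik, T. Terlaky. A survey of the S-lemma. \emph{SIAM Rev.} 49 (2007).
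\bibitem{Rog} W. Rogosinski. \"Uber positive harmonische Entwicklungen und typisch-reelle Potenzreihen. \emph{Math. Z.} 35 (1932).
\bibitem{Ued} Y. Ueda. Matrix liberation process III: Unitary Brownian motion and martingale analysis. arXiv:2603.25294.
\bibitem{Voi} D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory VI: liberation and mutual free information. \emph{Adv. Math.} 146 (1999).
\end{thebibliography}

\end{document}
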